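\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Transport between Non-Gaussian Stationary Processes: a Polyspectral Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport between multivariate linear processes driven by non-Gaussian noise, when the cost is the variance of their filtered difference. For Gaussian processes the answer is a weighted Hellinger distance between the spectra. We show that in general one must add an explicit weighted distance between finitely many polyspectra. The resulting formula is exact up to a factor arbitrarily close to one and an additive constant, uniformly over all filters dominated by a given rational filter with poles on the unit circle. The noises may be discrete. As an application, we determine when two noises can drive a marginally stable system so that the outputs stay at bounded mean square distance: their cumulants must agree at the orders at which the poles resonate.
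\end{abstract}

\section{Introduction}
Transportation distances between stationary processes go back to {\em Gray, Neuhoff and Shields} \cite{GNS}, who computed the quadratic one for scalar Gaussian processes. {\em Zorzi} \cite{Z} treated multivariate Gaussian processes whose difference is observed through a filter $H$; see \cite{Z2} for random fields. He showed that the optimal cost is the {\em Hellinger} distance of \cite{FPR} with weight $\Omega=H^*H$, and he pointed to non-Gaussian processes as the natural extension. In that case second order statistics give only a lower bound \cite{GNS,Gel}. Optimal couplings have been constructed for special classes of processes \cite{RS,KZ}, but these results do not evaluate the distance between two given linear models.

The main result of this paper is such an evaluation. Let $x$ and $y$ be linear processes, and let $H$ be dominated by a rational filter whose poles on the unit circle have order at most $r$. In the scalar case the formula reads
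\begin{align}
d_\Omega(x,y)^2\simeq{}&\int_\T\Omega\,\big(\sqrt{\Phi_x}-\sqrt{\Phi_y}\big)^2\nonumber\\
&+\sum_{k=3}^{2r+1}\frac1{k!}\int_{\vartheta_1+\dots+\vartheta_k=0}
\frac{|S_k^x-S_k^y|^2}{\sum_{a=1}^kQ(\vartheta_a)^{-1}}.\label{intro}
\end{align}
Here $\Phi_x,\Phi_y$ are the spectra, $Q=\Omega\sqrt{\Phi_x\Phi_y}$, and $S_k^x,S_k^y$ are the polyspectra \cite{Bri} of order $k$, divided by $\prod_a\Phi_x(\vartheta_a)^{1/2}$ and $\prod_a\Phi_y(\vartheta_a)^{1/2}$, respectively. The two sides of (\ref{intro}) are finite together, and their ratio tends to one, uniformly in $H$, when they become large. Thus the formula describes the cost for highly selective filters. Unlike the Hellinger distance, it detects the law of the noise and the phase of the shaping filter.

The closest earlier results concern sums of random variables. When $H$ is a single integrator, we have a mean square version of the strong approximation problem of {\em Koml\'os, Major and Tusn\'ady} \cite{KMT}. That theory bounds the maximal error; see \cite{Zai} for vectors, \cite{LW} for dependent sequences, and \cite{Dav} for an adaptation to Wasserstein approximation of diffusions. For a single normalized sum, transportation distances are known to be governed by cumulants \cite{Rio,Bob,Dav2}, and matching moments improves the coupling \cite{Fat,CMU}. Our problem requires one stationary coupling that is nearly optimal at all time scales and frequencies. To our knowledge, neither the general formula nor the resonance criterion that follows from it has been obtained before.

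The proof uses several known ideas: replacing summands one at a time, with those already replaced providing the smoothing (Lindeberg and Bergstr\"om \cite{Ber}); auxiliary smooth laws with matched moments \cite{Zai}; the dynamic formulation of transport \cite{BB}; and its linearization \cite{AST}. The key step is to show that each replacement can be realized by a transport that is localized in time even after filtering by $H$. This is what allows discrete noises.

The paper is organized as follows. Section \ref{sec:dist} states the problem and the main theorem. Section \ref{sec:up} constructs the coupling, and Section \ref{sec:low} proves the matching lower bound. Section \ref{sec:app} treats marginally stable filters. Section \ref{sec:con} concludes.

We use the following notation. The unit circle $\T$ is parametrized by $\vartheta$ and carries the normalized Lebesgue measure. A {\em filter} is a measurable matrix function on $\T$ with $M(-\vartheta)=\overline{M(\vartheta)}$; $Mx$ is the filtered process and $M^*$ is the adjoint filter. $\mathcal S_m^+$ is the set of bounded and coercive $m\times m$ spectral densities, and $\|M\|_\Omega^2=\tr(M^*\Omega M)$. For sequences, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $\ell^2$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Gaussian white noises have identity covariance unless stated otherwise. The constant $C$ may change from line to line.

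\section{Transportation distance between non-Gaussian processes}\label{sec:dist}
A {\em weight} is a filter $\Omega$ with $\Omega=\Omega^*>0$ almost everywhere. For zero mean stationary processes $x,y$ in $\R^m$ with bounded spectral densities, we set
\begin{equation}\label{def}
d_\Omega(x,y)^2=\inf\ \tr\int_\T\Omega\,\Phi_{x-y}\ \in[0,\infty].
\end{equation}
The infimum is over all jointly stationary couplings of $x$ and $y$. The density $\Phi_{x-y}$ exists and is at most $2\Phi_x+2\Phi_y$. If $\Omega=H^*H$, the cost is the variance of $H(x-y)$. Two couplings with a common marginal can be glued by making them conditionally independent given that marginal, so $d_\Omega$ satisfies the triangle inequality.

We make two assumptions.
\begin{itemize}
\item[(A1)] $x=G_xe$ and $y=G_ye'$, where $G_x,G_y$ are bounded $m\times p$ filters, and $\Phi_x=G_xG_x^*$ and $\Phi_y=G_yG_y^*$ belong to $\mathcal S_m^+$. Each of $e,e'$ is an i.i.d.\ sequence in $\R^p$ with zero mean, identity covariance and finite moments of all orders.
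\item[(A2)] $\Omega\le|c|^{-2}I$, where $c(z)=c_0+\dots+c_dz^{-d}$ is real, $d\ge1$, $c_0c_d\ne0$, and all zeros of $c$ lie on $\T$. We denote by $r$ their largest multiplicity.
\end{itemize}
{\em Example.} Assumption (A1) covers stable state space models with non-Gaussian process and measurement noise and coercive output spectrum. Assumption (A2) covers every invertible rational $H$, as well as fractional integrators. A single $c$ also serves for the whole family $H=(1-(1-\delta)z^{-1})^{-r}$, $0\le\delta\le1/2$.

Consider the polar decomposition $\Phi_x^{1/2}\Omega\Phi_y^{1/2}=Q\Upsilon$, with $Q>0$ and $\Upsilon$ unitary. The spectral factors $W_x=\Phi_x^{1/2}$ and $W_y=\Phi_y^{1/2}\Upsilon^*$ satisfy $W_x^*\Omega W_y=Q$, and
\[
d_\Omega(\Phi_x,\Phi_y)^2:=\int_\T\|W_x-W_y\|_\Omega^2
\]
is the squared weighted Hellinger distance of \cite{Z}. The whitened processes $\tilde x=W_x^{-1}x$ and $\tilde y=W_y^{-1}y$ have spectral density $I$.

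\begin{proposition}\label{pyth}
$d_\Omega(x,y)^2=d_\Omega(\Phi_x,\Phi_y)^2+d_Q(\tilde x,\tilde y)^2$.
\end{proposition}
\begin{IEEEproof}
Couplings of $x,y$ correspond bijectively to couplings of $\tilde x,\tilde y$. If $\Gamma$ is the cross spectral density of the latter, then at almost every frequency
\begin{align*}
\tr\Omega\Phi_{x-y}&=\tr\Omega(\Phi_x+\Phi_y)-2\operatorname{Re}\tr Q\Gamma\\
&=\|W_x-W_y\|^2_\Omega+\tr Q(2I-\Gamma-\Gamma^*).
\end{align*}
The last term is $\tr Q\Phi_{\tilde x-\tilde y}$. It remains to integrate and take the infimum.
\end{IEEEproof}

The problem is therefore to evaluate $d_Q(\tilde x,\tilde y)$, about which the spectra say nothing. Let $\Hc_k$ be the Hilbert space of shift invariant kernels $K(t_1,\dots,t_k)$, with values in tensors of order $k$, with norm
\[
\|K\|^2=\sum_{t_2,\dots,t_k}|K(0,t_2,\dots,t_k)|^2=\int_{\T_k}|\hat K|^2 .
\]
Here $\T_k=\{\vartheta_1+\dots+\vartheta_k=0 \bmod 2\pi\}$ carries the normalized measure, and $K(t)=\int_{\T_k}e^{j\sum_a\vartheta_at_a}\hat K$. A filter $M$ acts on the $a$-th index of $K$ by multiplying the $a$-th index of $\hat K$ by $M(\vartheta_a)$.

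Let $\kappa_k,\kappa_k'$ be the cumulant tensors of order $k$ of $e_0,e_0'$. The cumulant kernels $K_k,K_k'$ of $e,e'$ equal $\kappa_k,\kappa_k'$ when $t_1=\dots=t_k$, and vanish otherwise. We have $\tilde x=U_xe$ and $\tilde y=U_ye'$, where $U_x=W_x^{-1}G_x$ and $U_y=W_y^{-1}G_y$ satisfy $U_xU_x^*=U_yU_y^*=I$. Put
\[
\Delta_k=U_x^{\otimes k}K_k-U_y^{\otimes k}K_k'.
\]
Then $\hat\Delta_k$ is the difference of the polyspectra of $\tilde x$ and $\tilde y$, and $|\hat\Delta_k|\le|\kappa_k|+|\kappa_k'|$. Let $A_a$ be $Q(\vartheta_a)^{-1}$ acting on the $a$-th index. The $A_a$ are positive and commute. With the Kronecker sum $\Ab=A_1+\dots+A_k$, we define
\begin{equation}\label{P}
\Pc^2=\sum_{k=3}^{2r+1}\frac1{k!}\int_{\T_k}\hat\Delta_k^*\Ab^{-1}\hat\Delta_k,\qquad
\mathcal D^2=d_\Omega(\Phi_x,\Phi_y)^2+\Pc^2 .
\end{equation}
For $m=1$, $\mathcal D^2$ is the right hand side of (\ref{intro}).

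\begin{theorem}\label{main}
Assume (A1) and (A2). For every $\varepsilon\in(0,1)$ there is $C<\infty$ such that
\begin{equation}\label{mainP}
(1-\varepsilon)\Pc-C\le d_Q(\tilde x,\tilde y)\le(1+\varepsilon)\Pc+C,
\end{equation}
and consequently
\begin{equation}\label{mainD}
(1-\varepsilon)\mathcal D-C\le d_\Omega(x,y)\le(1+\varepsilon)\mathcal D+C.
\end{equation}
The constant depends only on $\varepsilon$, $c$, the laws of $e_0$ and $e_0'$, and upper bounds for $\Phi_x$ and $\Phi_y$. In particular, it does not depend on $\Omega$, and $d_\Omega(x,y)$ is finite if and only if $\mathcal D$ is.
\end{theorem}

The additive constant cannot be removed: two different scalar white noises with the same first $2r+1$ moments have $\mathcal D=0$ and $d_\Omega>0$ for $\Omega=1$.

Inequality (\ref{mainD}) follows from (\ref{mainP}), Proposition \ref{pyth} and the triangle inequality in $\R^2$. The next two sections prove (\ref{mainP}). After multiplying $c$ by a constant, we may assume $Q\le|c|^{-2}I$. No constant below depends on $Q$, $U_x$ or $U_y$. Since the zeros of $c$ have multiplicity at most $r$,
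\begin{equation}\label{band}
\int_\T e^{-s|c|^2}\le Cs^{-1/(2r)},\qquad s>0.
\end{equation}
As $\Ab\ge\sum_{a\ge2}|c(\vartheta_a)|^2I$, for each fixed $k\ge2r+2$ we obtain
\begin{equation}\label{high}
\int_{\T_k}\hat\Delta_k^*\Ab^{-1}\hat\Delta_k\le C\int_0^\infty\Big(\int_\T e^{-s|c|^2}\Big)^{k-1}ds\le C.
\end{equation}
This is why the sum in (\ref{P}) stops at $2r+1$.

\section{Construction of the coupling}\label{sec:up}
We first replace the noises, at bounded cost, by noises with a large Gaussian component. We then move the polyspectra along a segment and compute the kinetic energy of the motion.

Set $n=2r+2$. For an integer $L\ge d$ to be chosen, divide $\Z$ into the blocks $\{bL+1,\dots,bL+L\}$, $b\in\Z$, and set $N=2(pL+n+2)$. A process or a coupling is {\em periodic} if its law is invariant under the shift by $L$. Its spectral density is by definition that of its shift by an independent uniform element of $\{1,\dots,L\}$. Using periodic couplings in (\ref{def}) extends $d_Q$, with its triangle inequality, to periodic processes. The random shift shows that its value on stationary processes is unchanged.

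A coupling with uniformly bounded second moments can be made periodic by {\em averaging}: we take a weak limit point, in the product topology, of the Ces\`aro means of its shifts by multiples of $L$. Averaging preserves periodic marginals. It also preserves shift invariant families of linear identities, or of upper bounds on second moments, each involving finitely many coordinates.

A {\em test function} is a function $F(w)=\varphi(\ip{f_1}{w},\dots,\ip{f_q}{w})$ of a sequence $w$, where $f_i\in\ell^2$ and $\varphi$ is bounded together with all its derivatives. It is {\em cylindrical} if the $f_i$ have finite support. We will use Gaussian integration by parts: if $g$ is Gaussian white noise, independent of $R$, and $\phi$ is a square summable tensor of order $k\ge1$, then
\begin{equation}\label{ibp}
\E\ip{\phi}{D^kF(\sigma g+R)}=\sigma^{-k}\,\E[I_k(\phi)F(\sigma g+R)].
\end{equation}
The multiple Wiener integrals $I_k(\phi)$ of $g$ are centered and orthogonal for different $k$. Their variance is at most $k!\|\phi\|^2$, with equality for symmetric $\phi$.

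The next lemma is the superposition principle in $\R^\infty$ \cite[Theorem 7.1]{AT}, applied to the conditional expectation of the velocity.

\begin{lemma}\label{flow}
Let $(X_\tau,V_\tau)$, $\tau\in[0,1]$, be pairs of random sequences whose laws depend measurably on $\tau$, with $\int_0^1\E|(V_\tau)_t|\,d\tau<\infty$ for all $t$. Suppose that, for every cylindrical $F$, the function $\E F(X_\tau)$ is absolutely continuous with derivative $\E\ip{V_\tau}{\nabla F(X_\tau)}$. Then the $X_\tau$ can be realized on one probability space so that, coordinatewise,
\[
X_1-X_0=\int_0^1v_\tau(X_\tau)\,d\tau,\qquad v_\tau(w)=\E[V_\tau\,|\,X_\tau=w].
\]
\end{lemma}

\subsection{Noises with matching moments}
Let $\Nc$ be the $d$-dimensional, shift invariant space of scalar sequences $\xi$ with $c^*\xi=0$. For an interval $J$ of length $\ell\ge d$, let $\Pi_J$ be the orthogonal projection of $\R^J$ onto the restriction of $\Nc$ to $J$. On vector sequences it acts componentwise.

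\begin{lemma}\label{proj}
The entries of $\Pi_J$ are bounded by $C/\ell$. If $w$ is supported in $J$ and orthogonal to $\Nc$, then $w=cf$, where $f$ is supported in $J$ and $\|f\|_{\ell^1}\le C\ell^r\|w\|_{\ell^1}$.
\end{lemma}
\begin{IEEEproof}
Take $J=\{1,\dots,\ell\}$. A complex basis of $\Nc$, bounded by one on $J$, is given by $(t/\ell)^a\zeta^t$, where $\zeta$ is a zero of $c$ and $a$ is less than its multiplicity. Its Gram matrix on $J$, divided by $\ell$, is invertible for $\ell\ge d$. As $\ell\to\infty$ it converges to a block diagonal matrix with blocks $[1/(a+a'+1)]$. Its inverse is therefore bounded, which gives the first claim.

The sequences $cf$, with $f$ supported in the first $\ell-d$ points of $J$, are orthogonal to $\Nc$ and form a space of dimension $\ell-d$. Hence they include $w$. Finally, $f$ is the convolution of $w$ with the causal impulse response of $1/c$, which is $O((1+t)^{r-1})$.
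\end{IEEEproof}

The following lemma is the key step. It shows that a change of the law of one block which preserves $n$ moments is produced by a velocity $cu$, with $u$ summable in time.

\begin{lemma}\label{absorb}
Fix a block, and let $J_h$, $h\ge0$, be the interval of length $2^hL$ with the same right end. Let $g$ be Gaussian white noise on $\bigcup_hJ_h$, and let $\sigma>0$. Let $\zeta$ be an independent random vector supported on the block, whose law dominates $a(1+|z|)^{-N}dz$ for some $a>0$. Let $\rho$ be a signed measure on $\R^{pL}$ which annihilates polynomials of degree at most $n$, with
\begin{equation}\label{mom}
\int(1+|z|)^{N/2+n+1}\,d|\rho|\le C_0 .
\end{equation}
Then, on an enlarged space, there is a random sequence $u$ such that, for all test functions $F$,
\begin{equation}\label{abs}
\int\E F(z+\sigma g)\,\rho(dz)=\E\ip{cu}{\nabla F(\zeta+\sigma g)}.
\end{equation}
Moreover $u=\sum_{h\ge0}\sum_if_{h,i}\,\eta_{h,i}$, where $i$ ranges over a fixed finite set, the $f_{h,i}$ are deterministic, and
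\begin{equation}\label{sizes}
\|f_{h,i}\|_{\ell^1}\le C2^{hr},\qquad\|\eta_{h,i}\|_2\le Ca^{-1/2}2^{-h(r+1)}.
\end{equation}
Here $C$ depends only on $c,L,p,\sigma,C_0$. The $f_{h,i}$ depend only on $c,L,p$, up to translation with the block.
\end{lemma}
\begin{IEEEproof}
Let $\psi(z)=\E F(z+\sigma g)$. Taylor's formula at the origin, with integral remainder, gives
\[
\int\psi\,d\rho=\sum_{|\alpha|=n+1}\int\partial^\alpha\psi\,d\rho_\alpha,
\]
where the signed measures $\rho_\alpha$ do not depend on $F$ and $\int(1+|z|)^{N/2}d|\rho_\alpha|\le C$.

Write $\sigma g=g_1+g_2$, with independent Gaussian white noises of variance $\sigma^2/2$. Let $\gamma$ be the density of $g_1$ on the block. Let $\zeta'$ be the restriction of $\zeta+g_1$ to the block; its density $\pi$ satisfies $\pi(z)\ge a(1+|z|)^{-N}/C$. Define $\omega_\alpha=(\rho_\alpha*\gamma)(\zeta')/\pi(\zeta')$. The norm of $\gamma(\cdot-z)$ in $L^2((1+|w|)^Ndw)$ is at most $C(1+|z|)^{N/2}$. Thus Minkowski's inequality gives $\|\omega_\alpha\|_2\le Ca^{-1/2}$. With $X=\zeta+\sigma g$, we have
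\[
\int\partial^\alpha\psi\,d\rho_\alpha=\E\big[\omega_\alpha D^{n+1}F(X)[w^0_0,\dots,w^n_0]\big],
\]
where the $w_0^l$ are coordinate vectors in the block.

For $h\ge1$ put $w^l_h=\Pi_{J_h}w_0^l$. By Lemma \ref{proj}, $\|w_h^l\|_{\ell^1}\le C$ and $\|w_h^l\|\le C2^{-h/2}$. The inner products of $w_h^l$ with $\Nc$ do not depend on $h$. Hence $w_h^l-w_{h+1}^l=cf_h^l$ with $\|f_h^l\|_{\ell^1}\le C2^{hr}$. Since $D^{n+1}F$ is a bounded multilinear form on $\ell^2$ and $\|w_h^l\|\to0$, we can telescope:
\begin{multline*}
D^{n+1}F[w_0^0,\dots,w_0^n]\\
=\sum_{h\ge0}\sum_{l=0}^nD^{n+1}F[w_{h+1}^0,\dots,w_{h+1}^{l-1},cf_h^l,w_h^{l+1},\dots,w_h^n].
\end{multline*}
In each term we apply (\ref{ibp}) to the $n$ directions other than $cf_h^l$, using the noise $g_2$, which is independent of $\omega_\alpha$. This gives $\E[\eta\,\ip{cf_h^l}{\nabla F(X)}]$, where
\begin{equation}\label{eta}
\eta=\omega_\alpha\cdot(\text{a centered polynomial in } g_2 \text{ restricted to } J_{h+1}).
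\end{equation}
The second factor has $L^2$ norm at most $C2^{-hn/2}=C2^{-h(r+1)}$.
\end{IEEEproof}

As $u$ does not depend on $F$, identity (\ref{abs}) remains valid when an independent sequence is added to the argument of $F$.

For periodic processes we write $\xi\sim\xi'$ if there is a periodic triple $(\xi,\xi',u)$ with finite variances and $\xi-\xi'=cu$. By gluing, this is an equivalence relation. Suppose that $\xi\sim\xi'$, that $R$ is an independent periodic process, and that all three have bounded spectral densities. For any filter with $UU^*=I$,
\begin{equation}\label{sim}
d_Q(U\xi+R,U\xi'+R)^2\le\int_\T\frac{\tr\Phi_{\xi-\xi'}}{|c|^2}\le\max_t\E|u_t|^2 .
\end{equation}

\begin{proposition}\label{match}
Let $\mu$ be a law on $\R^{pL}$ with all moments finite. Let $\mu'$ be the convolution of the Gaussian law of covariance $\sigma^2I$, $\sigma>0$, with a density bounded above and below by positive multiples of $(1+|z|)^{-N}$. Let $\xi,\xi'$ have i.i.d.\ blocks with laws $\mu,\mu'$. If $\mu$ and $\mu'$ have the same moments up to order $n$, then $\xi\sim\xi'$.
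\end{proposition}
\begin{IEEEproof}
Let $Y^{b,\tau}$ be the sum of $cg^\circ$, where $g^\circ$ is Gaussian white noise, and of an independent process with independent blocks. The blocks before $b$ have law $\mu'$, block $b$ has law $(1-\tau)\mu+\tau\mu'$, and the later blocks have law $\mu$. Thus $Y^{b,1}$ and $Y^{b+1,0}$ have the same law.

The process $Y^{b,\tau}$ has an independent Gaussian summand whose covariance form is $\sigma^2\sum_{t\le bL}|f_t|^2+\|c^*f\|^2$. Since $c_d\ne0$, the value $f_{t+d}$ is a linear combination of $(c^*f)_t$ and $f_t,\dots,f_{t+d-1}$. Using this $L$ times, we see that the form dominates $\sigma_1^2\sum_{t\le bL+L}|f_t|^2$, with $\sigma_1>0$ independent of $b$. So this summand contains, in law, an independent white noise of variance $\sigma_1^2$ up to the right end of block $b$.

The derivative of $\E F(Y^{b,\tau})$ in $\tau$ is obtained by integrating block $b$ against $\rho=\mu'-\mu$. This measure satisfies (\ref{mom}) by the choice of $N$. Lemma \ref{absorb} applies with $a=\tau/C$. By Lemma \ref{flow} and the integrability of $\tau^{-1/2}$, there is a coupling with $Y^{b,1}-Y^{b,0}=cu^b$ and
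\[
\|u^b_t\|_2\le\beta_{t-bL},\qquad\sum_t\beta_t\le C\sum_h2^{-h}<\infty,
\]
where the sequence $\beta$ does not depend on $b$.

Gluing these couplings for $|b|\le B$ gives $Y^{B,1}-Y^{-B,0}=cu$ with $\sup_t\|u_t\|_2\le\sum_t\beta_t$. We let $B\to\infty$, take a weak limit point and average. This yields $\xi+cg^\circ\sim\xi'+cg^\circ$, and the claim follows by transitivity.
\end{IEEEproof}

\subsection{Interpolation of the polyspectra}
A discrete law may be determined by finitely many moments, and then no smooth law matches them. For this reason we match only the moments of a projection. Fix $\varepsilon\in(0,1/4)$. Let $\Pi$ act as $\Pi_J$ on each block $J$, and let $K_k^b$ be the restriction of $K_k$ to block $b$.

\begin{lemma}\label{ref}
For all sufficiently large $L$ there are probability densities $\nu_\tau$ on $\R^{pL}$, smooth in $z$ and $\tau\in[0,1]$, with zero mean, covariance $\varepsilon I$, and cumulants $\tau\Pi^{\otimes k}K_k^0$ for $3\le k\le n$. Uniformly in $\tau$, we have $\nu_\tau\ge(1+|z|)^{-N}/C$, while $\nu_\tau$, $\partial_\tau\nu_\tau$ and $D^k\nu_\tau$, $k\le n$, are bounded by $C(1+|z|)^{-N}$.
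\end{lemma}
\begin{IEEEproof}
On one block, the range of $\Pi$ has dimension $pd$, independent of $L$. Its unit vectors have entries $O(L^{-1/2})$ by Lemma \ref{proj}. In an orthonormal basis of the range, $\Pi^{\otimes k}K_k^0$ is therefore $O(L^{1-k/2})$.

Let $m_\alpha(\tau)$, $|\alpha|\le n$, be the moments on $\R^{pd}$ formally associated with zero mean, covariance $\varepsilon I$ and these cumulants multiplied by $\tau$. Then $m_\alpha(\tau)-m_\alpha(0)\to0$ uniformly as $L\to\infty$. Fix smooth functions $\psi_\alpha$, supported in the unit ball, that are dual to the monomials of degree at most $n$. Let $\gamma$ be the Gaussian density of covariance $\varepsilon I$. For large $L$,
\[
\gamma+\sum_\alpha(m_\alpha(\tau)-m_\alpha(0))\psi_\alpha\ge\gamma/2 .
\]
We multiply this density by the Gaussian density of covariance $\varepsilon I$ on $\ker\Pi$. Finally, we add a small positive multiple of a smooth function on $\R^{pL}$ that equals $(1+|z|^2)^{-N/2}$ outside the unit ball and has vanishing moments up to order $n$. Such a function is obtained by the same correction with dual functions.
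\end{IEEEproof}

Fix $L$ so that the lemma applies to both $e$ and $e'$. Let $\xi^\tau$ and $\xi'^{\,\tau}$ have i.i.d.\ blocks with the corresponding densities. With $\sigma^2=1-2\varepsilon$, define
\[
X_\tau=U_x\xi^{1-\tau}+U_y\xi'^{\,\tau}+\sigma g,
\]
where the three terms are independent and $g$ is Gaussian white noise. Since $U_xU_x^*=U_yU_y^*=I$, on an enlarged space we can write $g=U_xg'=U_yg''$, where each of $g',g''$ is a Gaussian white noise in $\R^p$.

{\em Step 1: the end points.} By Lemma \ref{proj}, $e\sim\Pi e+(I-\Pi)g'$, with $g'$ independent of $e$. Proposition \ref{match} gives
\begin{gather*}
\Pi e+(I-\Pi)g'\sim\xi^1+\sqrt{1-\varepsilon}\,g',\\
\sqrt{1-\varepsilon}\,g''\sim\xi'^{\,0}+\sigma g''.
\end{gather*}
Applying (\ref{sim}) twice, and arguing symmetrically at $\tau=1$, we obtain
\begin{equation}\label{ends}
d_Q(\tilde x,X_0)+d_Q(X_1,\tilde y)\le C .
\end{equation}

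{\em Step 2: the evolution equation.} We claim that, for cylindrical $F$,
\begin{align}
\frac{d}{d\tau}\E F(X_\tau)={}&-\sum_{k=3}^n\frac1{k!}\,\E[\Delta_k\cdot D^kF(X_\tau)]\nonumber\\
&+\E\ip{V'_\tau}{\nabla F(X_\tau)},\label{evol}
\end{align}
where the dot denotes summation over all indices, and
\begin{equation}\label{rest}
\|\ip{f}{V_\tau'}\|_2\le C\|c^*f\|,\qquad f\in\ell^2 .
\end{equation}

As a function of $\xi^{1-\tau}+\sigma g'$, the quantity $F(X_\tau)$ is a test function with directions $U_x^*f_i\in\ell^2$. The derivative due to $\xi^{1-\tau}$ is the sum, over $b$, of the terms obtained by integrating block $b$ against the derivative of its density. This derivative annihilates affine functions. So the $b$-th term is bounded by a constant times the squared norms of the $U_x^*f_i$ on block $b$, and the series converges uniformly in $\tau$. Termwise differentiation is then justified by first varying finitely many blocks, since the contribution of the other blocks to $\ip{f_i}{X_\tau}$ tends to zero in $L^2$.

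The signed measure with density
\[
\rho_\tau=\partial_\tau\nu_\tau-\sum_{k=3}^n\frac{(-1)^k}{k!}(\Pi^{\otimes k}K_k^0)\cdot D^k\nu_\tau
\]
satisfies (\ref{mom}). It annihilates polynomials of degree at most $n$, as one sees by differentiating the formal moment generating function of $\nu_\tau$ in $\tau$. Up to an overall minus sign, the $b$-th term thus consists of three parts.

The first part is $\sum_k\E[(U_x^{\otimes k}K^b_k)\cdot D^kF]/k!$. Summed over $b$, it gives the contribution of $U_x^{\otimes k}K_k$ to (\ref{evol}).

The second part is the same expression with $\Pi^{\otimes k}K_k^b-K_k^b$ in place of $K_k^b$. This is a finite sum of elementary tensors supported on block $b$, each having a factor in $\ker\Pi$. By Lemma \ref{proj}, that factor has the form $cf$. Applying (\ref{ibp}) to the other factors produces a velocity $U_xcf\eta$, where $\eta$ is a centered polynomial in $g'$ restricted to block $b$.

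The third part comes from $\rho_{1-\tau}$. Lemma \ref{absorb} represents it by a velocity $U_xc\sum_{h,i}f^b_{h,i}\eta^b_{h,i}$. We use the same splitting $\sigma g'=g_1+g_2$ for all $b$. By (\ref{eta}), $\eta^b_{h,i}$ and $\eta^{b'}_{h,i}$ are then orthogonal when $|b-b'|\ge2^{h+1}$. For $w\in\ell^2$, (\ref{sizes}) and Young's convolution inequality give
\[
\Big\|\sum_b\ip{w}{f^b_{h,i}}\eta^b_{h,i}\Big\|_2\le C\,2^{h/2}\,2^{-h(r+1)}\,2^{hr}\|w\|=C2^{-h/2}\|w\|,
\]
which is summable in $h$. The second part satisfies the same bound with $h=0$. We take $w=c^*U_x^*f$, so that $\|w\|=\|c^*f\|$, and treat $\xi'^{\,\tau}$ in the same way. This proves (\ref{evol}) and (\ref{rest}).

{\em Step 3: the main velocity.} Define $T_k=A_1\Ab^{-1}\Delta_k$. Since $0\le A_1\Ab^{-1}\le I$, the function $\hat T_k$ is bounded. We have $\Delta_k=\sum_aA_a\Ab^{-1}\Delta_k$, and both $\Delta_k$ and $D^kF$ are symmetric. Hence $\Delta_k\cdot D^kF=k\,T_k\cdot D^kF$. Applying (\ref{ibp}) to the last $k-1$ indices, the first term on the right of (\ref{evol}) becomes $\E\ip{V}{\nabla F(X_\tau)}$, where
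\[
V_t=-\sum_{k=3}^n\frac{\sigma^{1-k}}{(k-1)!}\,I_{k-1}\big(T_k(t,\cdot)\big).
\]
The process $V$ is stationary with bounded spectral density. By orthogonality of the Wiener integrals,
\begin{align*}
\tr\int_\T Q\Phi_V&=\sum_{k=3}^n\frac{\sigma^{2-2k}}{(k-1)!}\int_{\T_k}\hat T_k^*A_1^{-1}\hat T_k\\
&=\sum_{k=3}^n\frac{\sigma^{2-2k}}{k!}\int_{\T_k}\hat\Delta_k^*\Ab^{-1}\hat\Delta_k\le\sigma^{-2n}\Pc^2+C.
\end{align*}
In the second line we used symmetry to replace $A_1\Ab^{-2}$ by $\Ab^{-1}/k$, and then (\ref{high}) for $k=n$.

Lemma \ref{flow}, with velocity $V+V'_\tau$, provides a coupling such that
\[
\|\ip{f}{X_1-X_0}\|_2\le\|\ip{f}{V}\|_2+C\|c^*f\|
\]
for all finitely supported $f$. After averaging, it is periodic and
\[
\Phi_{X_1-X_0}\le(1+\varepsilon)\Phi_V+C|c|^2I .
\]
Since $Q\le|c|^{-2}I$, we conclude that
\[
d_Q(X_0,X_1)^2\le(1+\varepsilon)(1-2\varepsilon)^{-n}\Pc^2+C.
\]
As $\varepsilon$ is arbitrary, this and (\ref{ends}) prove the upper bound in (\ref{mainP}).

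\section{Optimality of the coupling}\label{sec:low}
Fix any stationary coupling of $\tilde x$ and $\tilde y$ with finite cost $\Lambda^2=\tr\int_\T Q\Phi_{\tilde x-\tilde y}$. Then $v=Q^{1/2}(\tilde x-\tilde y)$ is a stationary process with $\E|v_0|^2=\Lambda^2$. We must bound $\Pc$ in terms of $\Lambda$. The idea is to compare the cumulants of the two processes at the output of the increasingly selective filters $E_s=\exp(-sQ^{-1})$.

We use the Wick products ${:}Z_1\cdots Z_l{:}$ of random variables with all moments; see \cite{LM}. They are defined by the formal generating function $e^{\lambda\cdot Z}/\E e^{\lambda\cdot Z}$. It follows from the definition that they are multilinear and centered, that they factorize over independent families, and that
\[
\E[Z_0\,{:}Z_1\cdots Z_l{:}]=\cum(Z_0,Z_1,\dots,Z_l),\qquad Z_0\in L^2 .
\]
For a tensor $\phi$ of order $l\ge1$, set
\[
\Wc_l(\phi)=\sum_{t_1,\dots,t_l}\phi(t_1,\dots,t_l)\cdot{:}e_{t_1}\otimes\dots\otimes e_{t_l}{:}\ .
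\]
Two summands are orthogonal unless they involve the same set of times, and each set occurs in a bounded number of summands. Hence
\begin{equation}\label{wick}
\|\Wc_l(\phi)\|_2\le C\|\phi\| .
\end{equation}
For tensors that vanish whenever two times coincide, the Wick products are ordinary products. In that case different orders $l$ are orthogonal, and $\E\Wc_l(\phi)^2\le l!\|\phi\|^2$.

By multilinearity, the same sum formed with $\tilde x=U_xe$ in place of $e$ equals $\Wc_l((U_x^*)^{\otimes l}\phi)$, and $(U_x^*)^{\otimes l}$ is an isometry. By (\ref{wick}) and duality, the kernel
\[
\Gamma_k(t_1,\dots,t_k)=\cum(v_{t_1},\tilde x_{t_2},\dots,\tilde x_{t_k})
\]
therefore belongs to $\Hc_k$. Applying a bounded filter to one of the $k$ processes amounts to applying it to the corresponding index of $\Gamma_k$. This is clear for trigonometric polynomials, and it follows in general by bounded almost everywhere approximation.

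{\em Step 1: one scale.} For $s\ge1$ define the random vector
\[
Z_s=\big((U_x^*E_s\tilde x)_0,\ (U_y^*E_s\tilde x)_0\big)\in\R^{2p}.
\]
Define $Z'_s$ in the same way from $\tilde y$, and put $R_s=Z_s-Z_s'$. Let $\lambda_k$ be the block diagonal tensor $\kappa_k\oplus(-\kappa_k')$. Since $K_k$ and $K_k'$ are supported on the diagonal, and $E_s^{\otimes k}=e^{-s\Ab}$,
\begin{equation}\label{scale}
\ip{\Delta_k}{e^{-s\Ab}\Delta_k}=\lambda_k\cdot\big(\cum_k(Z_s)-\cum_k(Z_s')\big),
\end{equation}
where the inner product is that of $\Hc_k$.

Each of $Z_s,Z_s'$ is a linear form in an i.i.d.\ sequence, with variance $2\tr\int_\T E_s^2$. By (\ref{band}) and the Marcinkiewicz--Zygmund inequality,
\[
\|Z_s\|_q+\|Z_s'\|_q\le C_q\,\beta,\qquad\beta:=s^{-1/(4r)},\quad q<\infty .
\]
We substitute $Z_s'=Z_s-R_s$ in (\ref{scale}) and expand by multilinearity. The terms that are linear in $R_s$ add up to
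\[
k\,\lambda_k\cdot\cum(R_s,Z_s,\dots,Z_s)=k\,\ip{A_1^{1/2}e^{-s\Ab}\Delta_k}{\Gamma_k}.
\]
Every other term is a combination of products of moments of total degree $k\ge3$, with at least two factors $R_s$. Put $a=1/(16r)$ and $1/q=(1-a)/2+a/4$, so that $q>2$. We apply H\"older's inequality with exponent $q$ for these two factors, and with a large exponent for the others. Each such term is then at most
\[
C\beta\|R_s\|_q^2\le C\beta\|R_s\|_2^{2-2a}\le C\big(\beta^{1/2}\|R_s\|_2^2+s^{-2}\big).
\]
Here we used interpolation between $L^2$ and $L^4$, then Young's inequality and $\beta^{1/(2a)}=s^{-2}$. Notice also that
\[
\int_0^\infty\|R_s\|_2^2\,ds=2\int_0^\infty\tr\int_\T E_s^2\Phi_{\tilde x-\tilde y}\,ds=\Lambda^2 .
\]

{\em Step 2: integration over the scales.} For $1\le s_0<S<\infty$ put
\[
\Psi_k=\int_{s_0}^Se^{-s\Ab}\Delta_k\,ds,\qquad\Pc_S^2=\sum_{k=3}^{2r+1}\frac{\ip{\Delta_k}{\Psi_k}}{k!}<\infty .
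\]
Let $\phi_k$ be the kernel $A_1^{1/2}\Psi_k$, with $U_x^*$ applied to its last $k-1$ indices, evaluated at $t_1=0$. Given $\varepsilon>0$, we fix $s_0$ so large that Step 1 gives
\begin{equation}\label{dual}
\Pc_S^2\le\Lambda\|w\|_2+\varepsilon\Lambda^2+C,\qquad w=\sum_{k=3}^{2r+1}\frac{\Wc_{k-1}(\phi_k)}{(k-1)!}.
\end{equation}
Indeed, the integrated linear terms add up to $\E[v_0\cdot w]$.

By symmetry, and since $\Ab\Psi_k=(e^{-s_0\Ab}-e^{-S\Ab})\Delta_k$,
\[
\|\phi_k\|^2=\frac1k\ip{\Psi_k}{\Ab\Psi_k}\le\frac1k\ip{\Delta_k}{\Psi_k}.
\]
Hence $\sum_k\|\phi_k\|^2/(k-1)!\le\Pc_S^2$. The part of $w$ that comes from distinct times $t_2,\dots,t_k$ thus has $L^2$ norm at most $\Pc_S$.

{\em Step 3: coinciding times.} By (\ref{wick}) and symmetry, it remains to bound the restriction of $\phi_k$ to $t_2=t_3$. Let $B=\{\vartheta:|c(\vartheta)|\le\delta\}$, and split $\phi_k$ according to whether $\vartheta_2\in B$ or not.

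A sequence $f$ whose transform is supported in $B$ satisfies $\sup_t|f_t|^2\le|B|\,\|f\|^2$. We apply this in the variable $t_2$, with the other times fixed. The restriction of the first piece then has norm at most $|B|^{1/2}\|\phi_k\|$.

For $\vartheta_2\notin B$ we have $\Ab\ge\delta^2I$, so $|A_1^{1/2}\hat\Psi_k|\le|\Ab^{-1/2}\hat\Delta_k|\le C/\delta$. The second piece therefore has norm at most $C/\delta$.

Since $|B|\to0$ as $\delta\to0$, a small fixed $\delta$ gives $\|w\|_2\le(1+\varepsilon)\Pc_S+C$. We insert this in (\ref{dual}). If $\Pc_S\ge\max(1,\Lambda)$, division by $\Pc_S$ yields
\[
\Pc_S\le(1+2\varepsilon)\Lambda+C,
\]
and otherwise this inequality is trivial. Finally, $\Ab^{-1}=\int_0^\infty e^{-s\Ab}ds$ and $\|\Delta_k\|\le C$, so monotone convergence gives $\Pc^2\le\lim_{S\to\infty}\Pc_S^2+Cs_0$. Since the coupling and $\varepsilon$ are arbitrary, the lower bound in (\ref{mainP}) follows. This completes the proof of Theorem \ref{main}.

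\section{Measurements through marginally stable filters}\label{sec:app}
Let $m=p=1$, and let $H\not\equiv0$ be a real rational filter with at least one pole on $\T$. Finiteness of $d_{|H|^2}(e,e')$ means that the two noises can be coupled so that $H(e-e')$ is stationary with finite variance, although the response to each noise alone has unbounded variance.

We say that an order $k\ge3$ is {\em resonant} for $H$ if there are poles $e^{j\omega_1},\dots,e^{j\omega_k}$ of $H$, repetitions allowed, of orders $r_1\ge\dots\ge r_k$, such that
\begin{equation}\label{res}
\omega_1+\dots+\omega_k=0\bmod2\pi,\qquad\frac1{r_2}+\dots+\frac1{r_k}\le2 .
\end{equation}

\begin{corollary}\label{cor:res}
Let $e,e'$ be scalar i.i.d.\ sequences with zero mean, unit variance and all moments finite. Then $d_{|H|^2}(e,e')<\infty$ if and only if $\kappa_k=\kappa_k'$ for every resonant order $k$.
\end{corollary}
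\begin{IEEEproof}
Let $r$ be the largest order of a pole on $\T$. Every resonant order is at most $2r+1$, and
\[
\mathcal D^2=\sum_{k=3}^{2r+1}\frac{(\kappa_k-\kappa_k')^2}{k!}\int_{\T_k}\frac1{\Ab},\qquad\Ab=\sum_{a=1}^k|H(\vartheta_a)|^{-2},
\]
where terms with $\kappa_k=\kappa_k'$ are zero. The integrand is bounded away from the finitely many points of $\T_k$ whose coordinates are all poles. Near such a point, $\Ab$ is comparable to $\sum_a|\theta_a|^{2r_a}$, where $\theta_a=\vartheta_a-\omega_a$. Since $\theta_1=-\sum_{a\ge2}\theta_a$ and $r_1$ is the largest order, the term $a=1$ can be dropped. The set $\{\Ab\le\delta\}$ thus has local measure comparable to $\delta^\chi$, with $\chi=\sum_{a\ge2}1/(2r_a)$. The integral diverges exactly when $\chi\le1$, which is (\ref{res}). Now apply Theorem \ref{main}.
\end{IEEEproof}

We give three instances of the criterion.
\begin{itemize}
\item For $H=(1-z^{-1})^{-r}$, the distance is finite if and only if the first $2r+1$ moments agree.
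\item For $H=(1+z^{-1})^{-r}$, it is finite if and only if the even cumulants up to order $2r$ agree.
\item For the undamped oscillator $H=(1-2z^{-1}\cos\omega+z^{-2})^{-1}$, $0<\omega<\pi$, it is always finite when $\omega\ne2\pi/3$. For $\omega=2\pi/3$, it is finite if and only if the third moments agree.
\end{itemize}

The theorem also gives the exact rate at which the cost grows as stable poles approach the unit circle.

\begin{corollary}
Let $H_\delta=(1-(1-\delta)z^{-1})^{-r}$, and let $e,e'$ be as in Corollary \ref{cor:res}. Suppose that their cumulants first differ at an order $k\le2r$. Then, as $\delta\to0$,
\[
\delta^{2r+1-k}\,d_{|H_\delta|^2}(e,e')^2\to\frac{(\kappa_k-\kappa_k')^2}{k!\,(2\pi)^{k-1}}\int_{\R^{k-1}}\frac{d\theta_2\cdots d\theta_k}{\sum_{a=1}^k(1+\theta_a^2)^r},
\]
where $\theta_1=-\theta_2-\dots-\theta_k$.
\end{corollary}
\begin{IEEEproof}
We have $|H_\delta|^{-2}=(\delta^2+(1-\delta)|1-e^{j\vartheta}|^2)^r$. Substitute $\vartheta_a=\delta\theta_a$ in the term of order $k$ of (\ref{P}). Dominated convergence applies because $k-1<2r$. A term of order $l>k$ is $O(\delta^{l-1-2r}\log(1/\delta))$, which is negligible. The claim follows since the constant in (\ref{mainD}) does not depend on $\delta$.
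\end{IEEEproof}

{\em Example.} Let $\kappa_3\ne0$, $x=e$ and $y=\Theta e$, where $\Theta$ is a rational all-pass filter. Let $H=(1+z^{-1}+z^{-2})^{-1}$. The two processes have the same spectrum and the same noise law, so their Hellinger distance is zero. Here $\hat\Delta_3=\kappa_3(1-\Theta(\vartheta_1)\Theta(\vartheta_2)\Theta(\vartheta_3))$ is smooth, and $\Ab$ vanishes, quadratically, only at $\pm(2\pi/3)(1,1,1)$. Hence $d_{|H|^2}(x,y)$ is finite if $\Theta(2\pi/3)^3=1$, and infinite otherwise.

Finally, we comment on the spectral estimator of \cite{Z}. Proposition \ref{pyth} does not use linearity, and its last term vanishes for $x=W_xW_y^{-1}y$. Thus, even for a non-Gaussian prior process, that estimator is the spectrum of the closest process among those with spectrum in $\mathcal S_m^+$ that match the covariance constraints. Theorem \ref{main} quantifies the distance to the true process that remains once the spectrum has been fitted.

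\section{CONCLUSIONS}\label{sec:con}
We have evaluated the weighted transportation distance between multivariate linear processes with arbitrary noise laws having all moments. Its square is asymptotically the squared weighted Hellinger distance plus an explicit quadratic form in the polyspectra. The poles of the filter determine which polyspectra matter, and at which frequencies. The result holds up to an additive constant, so it gives no information on costs of order one. The expression (\ref{P}) also makes sense for nonlinear processes with summable cumulants. We have not proved the theorem for them, and this seems the natural next question.

\begin{thebibliography}{99}
\bibitem{GNS} R. M. Gray, D. L. Neuhoff and P. C. Shields, ``A generalization of Ornstein's $\bar d$ distance with applications to information theory,'' {\em Ann. Probab.}, vol. 3, 1975.
\bibitem{Z} M. Zorzi, ``Optimal transport between Gaussian stationary processes,'' arXiv:2009.02510, 2020.
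\bibitem{Z2} M. Zorzi, ``Optimal transport between Gaussian random fields,'' arXiv:2104.13707, 2021.
\bibitem{FPR} A. Ferrante, M. Pavon and F. Ramponi, ``Hellinger versus Kullback--Leibler multivariable spectrum approximation,'' {\em IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{Gel} M. Gelbrich, ``On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces,'' {\em Math. Nachr.}, vol. 147, 1990.
\bibitem{RS} L. R\"uschendorf and T. Sei, ``On optimal stationary couplings between stationary processes,'' {\em Electron. J. Probab.}, vol. 17, 2012.
\bibitem{KZ} A. V. Kolesnikov and D. A. Zaev, ``Optimal transportation of processes with infinite Kantorovich distance. Independence and symmetry,'' arXiv:1303.7255, 2013.
\bibitem{Bri} D. R. Brillinger, ``An introduction to polyspectra,'' {\em Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, ``An approximation of partial sums of independent RV's, and the sample DF. I, II,'' {\em Z. Wahrsch. Verw. Gebiete}, vol. 32, 1975, and vol. 34, 1976.
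\bibitem{Zai} A. Yu. Zaitsev, ``Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments,'' {\em ESAIM Probab. Stat.}, vol. 2, 1998.
\bibitem{LW} X. Li and W. B. Wu, ``Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes,'' arXiv:2612.25775, 2026.
\bibitem{Dav} A. M. Davie, ``KMT theory applied to approximations of SDE,'' in {\em Stochastic Analysis and Applications 2014}, Springer, 2014.
\bibitem{Rio} E. Rio, ``Asymptotic constants for minimal distance in the central limit theorem,'' {\em Electron. Commun. Probab.}, vol. 16, 2011.
\bibitem{Bob} S. G. Bobkov, ``Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances,'' {\em Probab. Theory Related Fields}, vol. 170, 2018.
\bibitem{Dav2} A. M. Davie, ``Polynomial perturbations of normal distributions,'' preprint, 2017.
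\bibitem{Fat} M. Fathi, ``Higher-order Stein kernels for Gaussian approximation,'' {\em Studia Math.}, vol. 256, 2021.
\bibitem{CMU} M. D. Cattaneo, R. P. Masini and W. G. Underwood, ``Higher-order Yurinskii coupling,'' arXiv:2611.41795, 2026.
\bibitem{Ber} H. Bergstr\"om, ``On the central limit theorem,'' {\em Skand. Aktuarietidskr.}, vol. 27, 1944.
\bibitem{BB} J.-D. Benamou and Y. Brenier, ``A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem,'' {\em Numer. Math.}, vol. 84, 2000.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' {\em Probab. Theory Related Fields}, vol. 173, 2019.
\bibitem{AT} L. Ambrosio and D. Trevisan, ``Well-posedness of Lagrangian flows and continuity equations in metric measure spaces,'' {\em Anal. PDE}, vol. 7, 2014.
\bibitem{LM} J. Lukkarinen and M. Marcozzi, ``Wick polynomials and time-evolution of cumulants,'' {\em J. Math. Phys.}, vol. 57, 2016.
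\end{thebibliography}
\end{document}
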